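# A SHARP COMPUTATIONAL THRESHOLD FOR GAUSSIAN SPARSE PARTIAL LEAST SQUARES, ASSUMING HARDNESS OF PARTITE HYPERGRAPH PLANTED CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse predictor envelope model gives sparse partial least squares (SPLS) a population target. We determine how much this model can yield in polynomial time when $p\gg n$. We assume normal data, one response, standardized predictors, a bounded spectrum and isolated material eigenvalues. These eigenvalues may lie anywhere in the spectrum, and the immaterial covariance is unknown and need not be sparse. There are at most $s=p^\alpha$ active predictors and $n=p^b$ observations, with $(1+\alpha)/2<b<\min(1,\alpha+1/2)$. The squared covariances between the response and the predictors sum to $2\rho s\log (p)/n$ for a fixed $\rho>0$. We construct a nearly linear-time estimator that leaves at most a fraction $\min(1,\rho^*/\rho)+o(1)$ of this sum unexplained, where $\rho^*<1-\alpha$ is explicit. If the partite hypergraph planted clique conjecture holds, no polynomial-time estimator improves on this fraction in the worst case. Exhaustive search drives the fraction to zero for every $\rho>0$. The threshold is governed by an effective sample size $n^2/p$.

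*Key words and phrases.* Partial least squares, envelope model, computational lower bound, planted clique.

## 1. Introduction.

We study the linear regression

$$Y=\beta^TX+\varepsilon, \tag{1}$$

where $Y\in\mathbb R$ and $X\in\mathbb R^p$ are centered and jointly normal, and $\varepsilon$ is independent of $X$. Write $\Sigma=\operatorname{var}(X)$ and $u=\operatorname{cov}(X,Y)=\Sigma\beta$. We observe $n$ independent copies of $(X,Y)$, with $n$ much smaller than $p$.

Partial least squares (PLS) reduces $X$ by using both the response and the covariance structure of the predictors. Chun and Keleş (2010) added variable selection to it. Cook, Helland and Su (2013) identified the target of PLS as an envelope, and Zhu and Su (2020) built the sparse predictor envelope model on this fact. They proved an oracle property for fixed $p$. For growing $p$, they showed that some local minimizer of a nonconvex objective is consistent, under a condition that requires $p\log p=o(n)$. They also raised the questions of when PLS has an advantage, what limits it and how it can be improved. Other high-dimensional work covers abundant regressions (Cook and Forzani (2019)) and envelopes built from sparse principal components (Zhang, Deng and Mai (2023)).

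When $p\gg n$, the natural competitor is sparse regression. With $s$ active predictors, unit noise and an isotropic normal design, its minimax squared error is asymptotically $2s\log(p/s)/n$ (Su and Candès (2016)). We ask how far an envelope lowers this error for an estimator that can be computed, at signal strengths comparable to the error itself.

The closest earlier work is that of Azar and Nadler (2024). For a two-class normal mixture with identity covariance, they showed that screening followed by principal components can succeed where neither is expected to succeed alone. Their algorithm and their low-degree lower bound do not meet. Reductions from planted clique to sparse principal components (Berthet and Rigollet (2013), Gao, Ma and Zhou (2017)) give rates, and they proceed through a test against pure noise. That route cannot reach our threshold, since a sparse signal can be detected well before it can be estimated. In such situations, sharp evidence of hardness has come from low-degree polynomials (Schramm and Wein (2022), Sohn and Wein (2025), Li (2026)), with partial results by reduction in Bresler and Jiang (2023).

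This article makes three contributions, under conditions (C1)–(C3) and in the range (4) below.

First, we give an SPLS estimator whose squared error, measured by $\|\Sigma(\widehat\beta-\beta)\|^2$, is at most $\{2\rho^*+o(1)\}s\log(p)/n$. In part of the range this is asymptotically $2s\log(p/n)/n$, so the envelope replaces $\log(p/s)$ by $\log(p/n)$.

Second, we show that the constant $\rho^*$ is optimal among all polynomial-time estimators, assuming the partite hypergraph planted clique conjecture. Without a time limit, the error is smaller by a power of $p$.

Third, we find the price of an unknown immaterial covariance. A distributional identity shows that a constant eigengap inside the spectrum can be worth no more than a spike of order $\sqrt{n/p}$. This is why $n^2/p$ determines the threshold.

Section 2 reviews the model and the conjecture. Section 3 presents the estimator and its properties, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

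## 2. Review of envelopes and planted cliques.

### 2.1. *The sparse predictor envelope model.*

The envelope is the smallest invariant subspace of $\Sigma$ that contains $\beta$. Its dimension $d$ is the number of PLS components. If $\Gamma$ is an orthonormal basis of it and $\Gamma_0$ is a completion, then

$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$

A predictor is active if its row in $\Gamma$ is nonzero. We take the columns $\gamma_1,\ldots,\gamma_d$ of $\Gamma$ to be eigenvectors of $\Sigma$, and call their eigenvalues $\omega_1,\ldots,\omega_d$ material. With $u_i=\gamma_i\gamma_i^Tu$, we have $u=\sum_iu_i$ and $\beta=\sum_iu_i/\omega_i$. Unlike principal component regression, model (2) does not require the $\omega_i$ to be the largest eigenvalues.

### 2.2. *The hypergraph planted clique problem.*

Fix an integer $h\ge3$. Take $k=\lfloor N/\log N\rfloor$ known disjoint parts, each with $N$ vertices. Under $H_0$, each set of $h$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, we also choose one vertex uniformly from each part, and make every set of $h$ chosen vertices a hyperedge.

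**Conjecture HPC.** *For each fixed $h\ge3$, no randomized polynomial-time test has total error probability tending to zero along an infinite sequence of values of $N$.*

The clique size $k$ is of smaller order than the square root of the number of vertices. This is therefore a form of the $k$-partite hypergraph conjecture of Brennan and Bresler (2020, Conjecture 2.3). See Zhang and Xia (2018) for the version without parts. As is customary for reductions to continuous models, algorithms may use real arithmetic, standard matrix factorizations and normal and uniform random variables.

## 3. Filtered SPLS.

### 3.1. *Formulation.*

Fix $\kappa\ge2$, $0<\delta\le1/8$ and $0<\alpha<b<1$. Put

$$s=\lfloor p^\alpha\rfloor,\qquad n=\lfloor p^b\rfloor,\qquad L=\log p,\qquad \nu=2b-1.$$

Thus $n^2/p\sim p^\nu$. For fixed $\rho>0$, let $\mathcal M(\rho)$ be the set of normal models (1)–(2) that satisfy the following conditions.

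- **(C1)** At most $s$ predictors are active, $\operatorname{var}(Y)=1$, and $|\Sigma_{jj}-1|\le1/L$ for all $j$.
- **(C2)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Each $\omega_i$ is simple and is at distance at least $\delta$ from every other eigenvalue of $\Sigma$.
- **(C3)** $\|u\|^2=2\rho sL/n$.

Condition (C2) implies $d\le\bar d=\lfloor\kappa/\delta\rfloor+1$. We use the loss

$$R(\widehat\beta)=\frac{\|\Sigma(\widehat\beta-\beta)\|^2}{\|\Sigma\beta\|^2}. \tag{3}$$

This is the fraction of the squared covariance with $X$ that remains in the residual $Y-\widehat\beta^TX$. It is within a factor $\kappa^2$ of the relative excess prediction error, and $R(0)=1$.

Our main results concern the range

$$(1+\alpha)/2<b<\min(1,\alpha+1/2),\qquad\text{that is,}\qquad \alpha<\nu<\min(1,2\alpha). \tag{4}$$

In this range define

$$\rho^*=\begin{cases}1-b,& b\ge(2+\alpha)/3,\\[2pt] \big(\sqrt{2b-2\alpha}-\sqrt{2b-1-\alpha}\big)^2,& b<(2+\alpha)/3.\end{cases} \tag{5}$$

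We now describe the estimator. Let $\mathcal S_t$ denote coordinatewise soft thresholding at level $t$, and set

$$\lambda=L^5\sqrt p/n,\qquad \zeta=\lambda\sqrt s,\qquad \eta_0=L^2\zeta\sqrt{s/n}.$$

Set aside $\bar d(2\lceil L^2\rceil+4)$ folds of $\lfloor n/L^3\rfloor$ observations each. The symbols $S,S',S''$ and $S_{XY}$ denote sample second moments from different folds. The remaining $\{1-o(1)\}n$ observations $(\mathbb X,\mathbb Y)$ give the first PLS direction $z=\mathbb X^T\mathbb Y/\|\mathbb Y\|$.

Begin with an empty list of triples $(w,\widehat\omega,\widehat\eta)$. Run the following round $\bar d$ times, with new folds in each round.

*Step 1.* Put $y=z-\|\mathbb Y\|\sum\widehat\eta w$, summing over the list. The starting vectors are $\mathcal S_L(y)$ and the vectors with coordinates $\operatorname{sign}(y_j)1\{|y_j|>t\}$, for $t=1,\ldots,\lceil L\rceil$.

*Step 2.* For each starting vector $w$, normalized to unit length, and each $\omega$ in a fixed $\delta/4$-net of $[1/\kappa,\kappa]$, repeat $\lceil L^2\rceil$ times

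$$w\leftarrow\mathcal S_\lambda\{w-\kappa^{-2}(S-\omega I)(S'-\omega I)w\},\qquad w\leftarrow w/\|w\|. \tag{6}$$

Each iteration uses a new pair of folds, shared by all runs. A run that meets the zero vector is discarded.

*Step 3.* For each output $w$ in turn, use four further folds to compute

$$\widehat\omega=w^TSw,\qquad \widehat D=w^T(S'-\widehat\omega I)(S''-\widehat\omega I)w,\qquad\widehat\eta=w^TS_{XY}.$$

Add $(w,\widehat\omega,\widehat\eta)$ to the list if $\widehat D\le L\zeta^2$, $|\widehat\eta|\ge\eta_0$, and $|w^Tw'|\le1/2$ for every listed $w'$.

The filtered SPLS estimator is $\widehat\beta=\sum\widehat\eta w/\widehat\omega$. It takes $O(np\log p)$ operations. It uses $s$, $\kappa$ and $\delta$, but not $d$, $\rho$ or $\Omega_0$.

### 3.2. *Theoretical properties.*

**THEOREM 1.** *Assume (4), and fix $\rho,\epsilon>0$. With probability tending to one, uniformly over $\mathcal M(\rho)$, the filtered SPLS estimator satisfies*

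$$R(\widehat\beta)\le\min(1,\rho^*/\rho)+\epsilon.$$

*If $d=1$ and $\rho>\rho^*$, then in the same sense $R(\widehat\beta)\le p^{\alpha-\nu+o(1)}$.*

The sparse regression benchmark corresponds to $1-\alpha$ in place of $\rho^*$, and $\rho^*<1-\alpha$ throughout (4). For example, when $\alpha=0.5$ and $b=0.9$, the two constants are $0.5$ and $0.1$. No consistent initial estimator is needed. The starting vector may be nearly orthogonal to the envelope and may consist mostly of inactive predictors.

**THEOREM 2.** *Assume (4), and fix $\rho>0$. There is an estimator $\widetilde\beta$, based on a search over all supports of size $s$, such that $R(\widetilde\beta)\le p^{\alpha-\nu+o(1)}$ with probability tending to one, uniformly over $\mathcal M(\rho)$.*

By Theorem 2, the data identify $\beta$ for every $\rho>0$. Any barrier at $\rho^*$ must therefore be computational.

**REMARK.** Zhu and Su (2020) observed that inactive predictors can improve efficiency for fixed $p$. They also have a role in (6). The intermediate vector $(S'-\omega I)w$ is not thresholded, so all $p$ predictors help to check whether $w$ is an eigenvector. The cost is noise of order $\sqrt p/n$ in each coordinate.

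## 4. Lower bounds for general estimators.

**THEOREM 3.** *Assume (4) and Conjecture HPC, and fix $\rho,\epsilon>0$. Every randomized polynomial-time estimator $\widehat\beta$ satisfies*

$$\inf_{\mathcal M(\rho)}P\{R(\widehat\beta)\le\min(1,\rho^*/\rho)-\epsilon\}\to0.$$

*The infimum may be restricted to $d=1$ when $\rho<\rho^*$, and to $d=2$ otherwise.*

Under the conjecture, Theorems 1 and 3 identify $\min(1,\rho^*/\rho)$ as the exact limiting minimax loss in polynomial time. With one component, the best attainable loss jumps from one to zero at $\rho^*$.

The proof has three parts. A random rotation of $\Omega_0$ turns the envelope model into a weakly spiked model with side information. A bounded number of simulated PLS-type steps then removes almost all of the spike that the side information predicts. What remains can be generated from a hypergraph.

The last result concerns sample sizes below the range (4), and needs no conjecture.

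**THEOREM 4.** *Assume $\alpha<b<(1+\alpha)/2$, and fix $\rho,\epsilon>0$. Every estimator $\widehat\beta$ satisfies*

$$\inf_{\mathcal M(\rho)}P[R(\widehat\beta)\le\min\{1,(1-\alpha)/\rho\}-\epsilon]\to0.$$

So when $n^2$ is polynomially smaller than $ps$, the envelope gives no worst-case gain over the sparse regression benchmark.

## 5. Discussion.

Under (C1)–(C3), a worst-case gain from the envelope begins at $n\approx\sqrt{ps}$. In the range (4), exhaustive search gains a power of $p$. Under Conjecture HPC, efficient methods gain exactly the replacement of $1-\alpha$ by $\rho^*$. If $b>\alpha+1/2$, initialization is no longer an obstacle, because some coordinate vector already satisfies the hypothesis of Lemma 2 below.

The results are asymptotic, and the logarithmic factors in the tuning constants were chosen for the proofs. We have not treated several responses, generalized linear models or material eigenvalues that are not isolated. We do not know whether Theorem 3 follows from the planted clique conjecture for ordinary graphs.

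## SUPPLEMENTARY MATERIAL

Positive constants $c,C$ may depend on the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(p^{-C})$ for every $C$. A standard normal matrix has independent $N(0,1)$ entries.

For $0<\rho<1-\alpha$, define

$$\varphi(\rho)=\min_{0\le r\le1}\{\alpha-(1-\alpha)r+\rho r(1+r)\}.$$

The minimizer is $r(\rho)=\min\{1,(1-\alpha-\rho)/(2\rho)\}$. Hence $\varphi(\rho)=2\alpha-1+2\rho$ for $\rho\le(1-\alpha)/3$, and $\varphi(\rho)=\alpha-(1-\alpha-\rho)^2/(4\rho)$ otherwise. So $\varphi$ increases strictly from $2\alpha-1$ to $\alpha$. Substitution in the two cases gives, with $r=r(\rho)$,

$$\varphi(\rho^*)=2\alpha-\nu,\qquad \varphi(\rho)=\min\{\alpha-r^2\rho,\ 2(\alpha-r^2\rho)-1+(1+r)^2\rho\}. \tag{7}$$

### A. Proofs of Theorems 1 and 2.

Under (4), $\zeta^2=p^{\alpha-\nu+o(1)}$ tends to zero and $s\zeta^2=p^{2\alpha-\nu+o(1)}$ tends to infinity, both polynomially. In particular, $\lambda\le\zeta^2$ for large $p$.

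**LEMMA 1.** *Let $S,S',S_{XY}$ come from independent folds of size $m\le p$. Fix unit vectors $w,w'$, a number $|\omega|\le2\kappa$, and $1\le x\le m$. With probability at least $1-Ce^{-x}$,*

$$|w'^T(S-\Sigma)w|+|w^T(S_{XY}-u)|\le C\sqrt{x/m},$$

$$|w'^T\{(S-\omega I)(S'-\omega I)-(\Sigma-\omega I)^2\}w|\le C\sqrt{px}/m.$$

*Proof.* The first bound is Bernstein's inequality for products of normal variables. With probability at least $1-Ce^{-m}$, the data matrix $\mathbb X'$ behind $S'$ satisfies $\|\mathbb X'\|\le C\sqrt p$ and $\|\mathbb X'w\|\le C\sqrt m$. Then $\|(S'-\omega I)w\|\le C\sqrt{p/m}$. The matrix in the second bound equals

$$(S-\Sigma)(S'-\omega I)+(\Sigma-\omega I)(S'-\Sigma).$$

Apply the first bound to each term, conditioning on $S'$ for the first. ∎

The next lemma adapts thresholded power iteration (Ma (2013)) to a quadratic filter. See Kumar et al. (2026) for a sparse leading eigenvector of a general covariance matrix.

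**LEMMA 2.** *There are constants $C_1,C_2$ with the following property. Suppose that $|\omega-\omega_i|\le\delta/4$, and that the unit starting vector is independent of the folds used and satisfies $|w^T\gamma_i|\ge C_1\zeta$. Then w.o.p. the output of Step 2 is within $C_2\zeta$ of $\pm\gamma_i$.*

*Proof.* Let $M=I-\kappa^{-2}(\Sigma-\omega I)^2$. Its eigenvalue at $\gamma_i$ is at least $\mu_1=1-\delta^2/(16\kappa^2)$. Its other eigenvalues lie in $[0,\mu_0]$, where $\mu_0=1-9\delta^2/(16\kappa^2)$.

By Lemma 1 with $x=L^2$, w.o.p. the argument of $\mathcal S_\lambda$ in (6) is within $\lambda$ of $Mw$ in every coordinate, at every iteration. The thresholded vector $\widetilde w$ then satisfies

$$|\widetilde w_j-(Mw)_j|\le2\lambda,\qquad |\widetilde w_j|\le|(Mw)_j|.$$

Use the first inequality on the active set, and the second on its complement, where $\gamma_i$ vanishes. If $\psi$ is the acute angle between $w$ and the line spanned by $\gamma_i$, we obtain

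$$|\widetilde w^T\gamma_i|\ge\mu_1\cos\psi-2\zeta,\qquad \|(I-\gamma_i\gamma_i^T)\widetilde w\|\le\mu_0\sin\psi+2\zeta.$$

Take $C_1=6/(\mu_1-\mu_0)$, and suppose that $\cos\psi\ge C_1\zeta$. If also $\sin\psi\ge C_1\zeta$, then $\tan\psi$ contracts by a fixed factor less than one. Otherwise its next value is $O(\zeta)$. In either case the condition $\cos\psi\ge C_1\zeta$ persists. Initially $\tan\psi\le p$, so $\lceil L^2\rceil$ iterations suffice. ∎

The threshold level in the next proof is the one that arises in higher criticism (Donoho and Jin (2004)).

**LEMMA 3.** *Fix $\rho'>\rho^*$. Let $m\in\mathbb R^p$ have at most $s$ nonzero entries, with $2\rho'sL\le\|m\|^2\le CsL$. Let $\xi$ be centered normal, with variances $1+O(1/L)$ and covariance norm at most $\kappa$. Put $\Delta=L^3\zeta\sqrt s$. With probability tending to one, the following holds for all $\|e\|\le\Delta$: one of the nonzero starting vectors $q$ built from $y=m+\xi+e$ satisfies $q^Tm\ge L\zeta\|q\|\|m\|$.*

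*Proof.* We may assume that $\|\xi\|_\infty\le L$.

Suppose first that the entries with $|m_j|>4L$ have sum of squares at least $s$. Each coordinate of $q_0=\mathcal S_L(m+\xi)$ lies between $0$ and $m_j$, and has size at least $|m_j|/2$ on those entries. So $q_0^Tm\ge s/2$ and $\|q_0\|\le\|m\|$. Since $\|\mathcal S_L(y)-q_0\|\le\Delta$ and $\Delta\|m\|=o(s)$, the vector $\mathcal S_L(y)$ has correlation at least $c/L$ with $m$. This is enough.

Otherwise, choose $\rho^*<\rho''<\min(\rho',1-\alpha)$. The set $J=\{j:\sqrt{2\rho''L}\le|m_j|\le4L\}$ has size at least

$$\{2(\rho'-\rho'')sL-s\}/(16L^2)\ge cs/L.$$

Let $r=r(\rho'')$ and $t=\lceil(1+r)\sqrt{2\rho''L}\rceil$, and let $q$ be the sign vector at level $t$. Define

$$N_0=\#\{j:|\xi_j|>t-2\},\qquad N_0'=\#\{j:m_j\ne0,\ |\xi_j|>t-2\},$$

$$N_1=\#\{j\in J:\operatorname{sign}(m_j)\xi_j>t+1-\sqrt{2\rho''L}\}.$$

With probability tending to one,

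$$N_0\le p^{1-(1+r)^2\rho''+o(1)},\qquad N_0'\le p^{\alpha-(1+r)^2\rho''+o(1)},\qquad N_1\ge p^{\alpha-r^2\rho''-o(1)}.$$

The first two bounds follow from Markov's inequality. The third follows from Chebyshev's inequality and $\operatorname{var}(N_1)\le C\,EN_1$. To see this variance bound, expand each indicator in Hermite polynomials. The terms of degree $l$ give a quadratic form in the $l$th entrywise power of the correlation matrix. By Schur's inequality, that power has norm at most that of the correlation matrix.

By (7), $\alpha-r^2\rho''\ge\varphi(\rho'')>2\alpha-\nu$. Hence $L(N_0'+\Delta^2)=o(N_1)$.

Write $q^Tm=O_+-O_-$, separating the positive and negative terms $q_jm_j$. At most $\Delta^2$ coordinates have $|e_j|>1$, so $O_+\ge N_1-\Delta^2$. A negative term requires $|\xi_j+e_j|>t+|m_j|$. If $|e_j|\le1$, such a coordinate is counted in $N_0'$ and has $|m_j|\le L$. If $|e_j|>1$, it has $|m_j|\le(L+1)e_j^2$. Therefore $O_-\le(L+1)(N_0'+\Delta^2)=o(N_1)$.

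Finally, if $q_j\neq0$, $|e_j|\le1$ and $|\xi_j|\le t-2$, then $q_jm_j>1$. Thus $\|q\|^2\le\Delta^2+N_0+O_+$. Combining these bounds with (7),

$$\frac{(q^Tm)^2}{\|q\|^2}\ge \frac{cN_1^2}{N_0+N_1}\ge p^{\varphi(\rho'')-o(1)}.$$

This exceeds $L^2\zeta^2\|m\|^2=p^{2\alpha-\nu+o(1)}$. ∎

*Proof of Theorem 1.* By Lemma 1, w.o.p. in every use of Step 3, $\widehat\omega$ and $\widehat\eta$ are within $L^3/\sqrt n$ of $w^T\Sigma w$ and $w^Tu$, and $\widehat D$ is within $\lambda$ of $\|(\Sigma-\widehat\omega I)w\|^2$. Note that $L^3/\sqrt n=o(\eta_0)$.

We first show that every listed triple is accurate. It satisfies $\|(\Sigma-\widehat\omega I)w\|\le\sqrt{2L}\,\zeta$ and $|w^Tu|\ge\eta_0/2$. By (C3), the second inequality gives $|w^T\gamma_i|\ge cL^{3/2}\zeta$ for some $i$. The first then gives $|\widehat\omega-\omega_i|=O(1/L)$. By (C2), all other eigenvalues are at least $\delta/2$ from $\widehat\omega$. Hence $w$ is within $O(\sqrt L\zeta)$ of $\pm\gamma_i$, and $|\widehat\omega-\omega_i|=O(\sqrt L\zeta)$. It follows that

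$$\|\widehat\eta w-u_i\|+\|\widehat\eta w/\widehat\omega-u_i/\omega_i\|=O(\eta_0).$$

The last test in Step 3 ensures that each index $i$ is listed at most once, and it does not reject a new index.

Call $i$ strong if $\|u_i\|\ge2\eta_0$. For strong $i$, any output within $C_2\zeta$ of $\pm\gamma_i$ passes the first two tests. Let $u^\circ$ be the sum of the $u_i$ over strong indices that are not yet listed.

Given $\mathbb Y$, we have $z=\|\mathbb Y\|u+\xi$ with $\xi\sim N(0,\Sigma-uu^T)$. Also $\|\mathbb Y\|^2/n\to1$ in probability. So in Step 1,

$$y=\|\mathbb Y\|u^\circ+\xi+e,\qquad \|e\|=O(\sqrt n\,\eta_0)\le\Delta.$$

There are at most $2^{\bar d}$ possible values of $u^\circ$, so Lemma 3 can be applied to all of them at once.

Fix $\rho'>\rho^*$, and suppose that $\|u^\circ\|^2\ge2\rho'sL/n$ at the start of a round. By Lemma 3, some starting vector has correlation at least $L\zeta/\sqrt{\bar d}$ in absolute value with a strong, unlisted $\gamma_i$. By Lemma 2, that index is listed in this round. After $\bar d$ rounds, therefore, $\|u^\circ\|^2<2\rho'sL/n$. We always have $\|u^\circ\|\le\|u\|$.

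Now $\Sigma(\beta-\widehat\beta)$ is within $O(\eta_0)$ of $u^\circ$, and $\eta_0^2/\|u\|^2=p^{\alpha-\nu+o(1)}$. Taking $\rho'$ close to $\rho^*$ proves the first claim. If $d=1$ and $\rho>\rho^*$, take $\rho'<\rho$. Then $u^\circ=0$ at the end, which proves the second claim. ∎

*Proof of Theorem 2.* Compute $S,S'$ from two additional folds of size $\lfloor n/4\rfloor$. Apply Lemma 1 with $x=CsL$ to a $1/4$-net of the unit sphere of every support of size $s$. With probability tending to one, $w^T(S-\omega I)(S'-\omega I)w$ is within $C\sqrt{psL}/n=o(1)$ of $\|(\Sigma-\omega I)w\|^2$, uniformly over $s$-sparse unit vectors $w$ and over $\omega$ in the net of Step 2.

For each such $\omega$, minimize this quadratic form over $s$-sparse unit vectors. If $|\omega-\omega_i|\le\delta/4$, comparison with $\gamma_i$ shows that the minimizer satisfies

$$(9\delta^2/16)\{1-(w^T\gamma_i)^2\}\le\delta^2/16+o(1).$$

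Use these minimizers as the starting vectors in Steps 2 and 3. By the preceding proof, every strong index is listed. So $u^\circ=0$ and the bound follows. ∎

### B. From the envelope model to a spiked model.

For $x\in\{0,\pm1\}^p$, consider the observations

$$z=\mu x+\xi,\qquad Z=\tau gx^T+W. \tag{8}$$

Here $\xi\in\mathbb R^p$, $g\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$ are independent and standard normal. The *product prior* makes the $x_j$ independent, with $P(x_j=1)=P(x_j=-1)=s/(2p)$. Under it, $x$ has exactly $s$ nonzero entries with probability at least $1/(p+1)$, because $s$ is the binomial mode.

The following consequence of the polar decomposition moves a covariance matrix from the predictors to the observations.

**LEMMA 4.** *Let $n\le q$, and let $D$ be a fixed positive definite $q\times q$ matrix. Let $W$ be an $n\times q$ standard normal matrix, $O$ a uniform orthogonal matrix, and $U$ a uniform $n\times q$ matrix with orthonormal rows, all independent. With $B=UDU^T$, the matrices $WD^{1/2}O^T$ and $B^{1/2}W$ have the same law.*

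*Proof.* Both laws are invariant under left and right multiplication by orthogonal matrices, so it suffices to compare singular values. Write $W=G^{1/2}U'$, where $G=WW^T$ is independent of the uniform matrix $U'$. Then $WDW^T=G^{1/2}B'G^{1/2}$, with $B'=U'DU'^T$. This matrix has the same eigenvalues as $B'^{1/2}GB'^{1/2}$, which has the law of $B^{1/2}WW^TB^{1/2}$. ∎

Let $\theta=C_0\sqrt{n/p}$, for a sufficiently large constant $C_0$.

**LEMMA 5.** *Let $0<\alpha<b<1$, $0<\rho_0\le\rho$ and $\rho_1>\rho_0$. Consider the models in $\mathcal M(\rho)$ with $d=1$ if $\rho_0=\rho$, and with $d=2$ otherwise. Suppose that, along a subsequence, an estimator satisfies $P\{R(\widehat\beta)\le\rho_0/\rho-\epsilon\}\ge c_0>0$ in all these models.*

*Take $\mu^2=2\rho_1L$ and $s\tau^2=L\theta$ in (8), with $(p,s)$ replaced by $(p-2,s-2)$ when $d=2$. Then one call to the estimator, together with polynomial additional work, produces a unit vector $\widehat v$ such that $|\widehat v^Tx|\ge\epsilon\sqrt s/(8\kappa^2)$ with probability at least $c_0/2$. This holds for large $p$ in the subsequence and every $x$ with exactly $s$ nonzero entries.*

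*Proof.* First let $d=1$. Put $v=x/\sqrt s$, and let $V$ be an orthonormal basis of $v^\perp$. Let $D$ be diagonal of order $p-1$, with entries $1-\theta\pm2\delta$ in numbers that differ by at most one. Draw a uniform orthogonal $O$, and define

$$Y\sim N(0,1),\qquad X\mid Y\sim N(uY,\ vv^T+VODO^TV^T),\qquad u=\sqrt{2\rho_0L/n}\;x.$$

The envelope is spanned by $v$, with eigenvalue $1+\|u\|^2=1+o(1)$. So (C2) and (C3) hold.

For a uniform unit vector $a$, concentration on the sphere gives

$$P\{|a^TDa-\operatorname{tr}(D)/(p-1)|>t\}\le2e^{-cpt^2}.$$

A union bound over coordinates shows that (C1) holds with probability tending to one. A union bound over a $1/4$-net of the unit sphere of $\mathbb R^n$ shows that the matrix $B$ of Lemma 4 satisfies $0\preceq I-B\preceq2\theta I$ with probability tending to one.

By Lemma 4, after averaging over $O$, the predictor matrix has the law of $\mathbb Yu^T+gv^T+B^{1/2}W(I-vv^T)$. Given $\mathbb Y$ and any $B\preceq I$, this is also the law of

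$$\mathbb Yu^T+(I-B)^{1/2}gv^T+B^{1/2}W. \tag{9}$$

To generate (9) from (8), draw $\mathbb Y$ and $B$, whose laws do not involve $x$. Put

$$f=\mu^{-1}\sqrt{2\rho_0L/n}\;B^{-1/2}\mathbb Y,\qquad F=\{(B^{-1}-I)/(s\tau^2)\}^{1/2}.$$

In probability, $\|f\|^2\to\rho_0/\rho_1<1$ and $\|F\|\to0$. So with probability tending to one we can form

$$\mathbb X=B^{1/2}\{fz^T+FZ+(I-ff^T-F^2)^{1/2}W'\},$$

where $W'$ is a new standard normal matrix. The noise terms inside the braces sum to a standard normal matrix. Hence $\mathbb X$ has the law (9), and we apply the estimator to $(\mathbb X,\mathbb Y)$.

For $d=2$, make this construction with $p-2$ predictors, of which $s-2$ are active. Append an independent normal pair $X'$ with unit variances and correlation $4\delta$. Its leading eigenvector $\gamma$ has eigenvalue $1+4\delta$. Replace the response by

$$\sqrt{1-t^2}\,Y+t\gamma^TX'/\sqrt{1+4\delta},$$

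choosing $t=o(1)$ so that (C3) holds. The covariance matrix is block diagonal, and (C1) and (C2) hold as before.

In both cases, let $\Sigma$, $u$ and $\widehat\beta$ now refer to the first block. The event $R\le\rho_0/\rho-\epsilon$ implies $\|\Sigma\widehat\beta-u\|^2\le(1-\epsilon/2)\|u\|^2$ for large $p$. Then $u^T\Sigma\widehat\beta\ge\epsilon\|u\|^2/4$ and $\|\widehat\beta\|\le2\kappa\|u\|$. Since $u$ is an eigenvector of $\Sigma$, the vector $\widehat v=\widehat\beta/\|\widehat\beta\|$ satisfies $\widehat v^Tv\ge\epsilon/(8\kappa^2)$. ∎

**LEMMA 6.** *Let $x$ have the product prior, and observe finitely many vectors $c_tx+\xi_t$, with fixed $c_t$ and independent standard normal noise. Let $m_j$ and $\pi_j$ be the posterior means of $x_j$ and $x_j^2$, so that $|m_j|\le\pi_j$.*

(a) *If $\sum_tc_t^2\le\{2\rho_1+o(1)\}L$ and $\rho_1<1-\alpha$, then $E\sum_j\pi_j^2\le p^{\varphi(\rho_1)+o(1)}$.*

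(b) *If one more observation, with coefficient $|c|\le1$, changes $m$ to $m'$, then $E\|m'-m\|^2\le Cc^2E\sum_j\pi_j^2$.*

*Proof.* (a) Let $\sigma^2=\sum_t c_t^2$. The likelihood ratio of $x_j\neq0$ against $x_j=0$ is $\ell=e^{-\sigma^2/2}\cosh(\sigma G)$, where $G$ is standard normal under $x_j=0$. Write $E_0$ for that expectation. For $0\le r\le1$, we have $\pi_j\le(2s\ell/p)^r$. By Jensen's inequality,

$$E\pi_j^2=(s/p)E_0(\ell\pi_j)\le2(s/p)^{1+r}E_0\ell^{1+r}\le2(s/p)^{1+r}e^{\sigma^2r(1+r)/2}.$$

Sum over $j$ and minimize over $r$.

(b) Condition on the earlier observations, and let $\langle\cdot\rangle$ be the posterior average over $x_j$. Put $\ell_x=\exp(cxG-c^2x^2/2)$. The conditional expectation of $(m_j'-m_j)^2$ is

$$E_0\big[\langle(x_j-m_j)(\ell_{x_j}-1)\rangle^2/\langle\ell_{x_j}\rangle\big].$$

We have $\ell_0=1$, $|\ell_{\pm1}-1|\le|c|(|G|+1)e^{|G|+1}$ and $\langle\ell_{x_j}\rangle\ge e^{-|G|-1}$. So the display is at most $Cc^2\pi_j^2$. ∎

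*Proof of Theorem 4.* Suppose that the claim fails along a subsequence. If $\rho<1-\alpha$, take $\rho_0=\rho$. Otherwise take $\rho_0$ slightly below $1-\alpha$. Choose $\rho_1\in(\rho_0,1-\alpha)$. Lemma 5 gives $\epsilon'>0$ and a procedure for which $\mathcal E=\{|\widehat v^Tx|\ge\epsilon'\sqrt s\}$ has probability bounded away from zero. This holds under the law $P$ of (8) with the product prior conditioned on exactly $s$ nonzero entries.

Let $Q$ be the same law with $Z$ replaced by pure noise. Then

$$\mathrm{KL}(P\|Q)=(n/2)\{s\tau^2-\log(1+s\tau^2)\}=O(L^2n^2/p)=o(s).$$

Under the unconditioned prior, Lemma 6(a) gives $E\|m\|^2=o(s)$ for $m=E(x\mid z)$. The coordinates of $m$ are independent and bounded, so $\|m\|\le\epsilon'\sqrt s/2$ except with probability $e^{-cs}$. When $Z$ is pure noise, Hoeffding's inequality given $z$ shows that $|\widehat v^T(x-m)|<\epsilon'\sqrt s/2$ except with probability $2e^{-cs}$. Thus $Q(\mathcal E)\le3(p+1)e^{-cs}$. It follows that

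$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log\{1/Q(\mathcal E)\}}\to0,$$

which is a contradiction. ∎

### C. Proof of Theorem 3.

**PROPOSITION 1.** *Assume (4) and Conjecture HPC. In (8), let $x$ have the product prior, and suppose that the known parameters satisfy*

$$s=p^{\alpha+o(1)},\quad n=p^{b+o(1)},\quad s\tau^2\le1,\quad ns^2\tau^4=p^{\nu+o(1)},\quad\mu^2=\{2\rho_1+o(1)\}L,$$

*with $0<\rho_1<\rho^*$. For every $\epsilon>0$ and every polynomial-time algorithm returning a unit vector $\widehat v$, we have $P(|\widehat v^Tx|\ge\epsilon\sqrt s)<p^{-2}$ for all large $p$.*

*Proof of Theorem 3.* Suppose that the claim fails along a subsequence. Apply Lemma 5 with $\rho_0<\rho_1<\rho^*$, taking $\rho_0=\rho$ if $\rho<\rho^*$ and $\rho_0$ close to $\rho^*$ otherwise. Under the product prior, the resulting algorithm succeeds with probability at least $c/(p+1)$. Since $ns^2\tau^4=C_0^2L^2n^2/p$, this contradicts Proposition 1. ∎

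We now prove the proposition. Suppose that an algorithm succeeds with probability at least $p^{-2}$ for infinitely many $p$. By (7), we can choose $K=p^{k_1}$ and $\delta_1>0$ such that

$$\max\{0,\varphi(\rho_1)\}<k_1<2\alpha-\nu,\qquad\tau^2\sqrt{nK}\le p^{-\delta_1}. \tag{10}$$

Since $\nu>\alpha$, we have $K=o(s)$ and $\tau\sqrt K\to0$.

#### C.1. *Removing the predictable part of the spike.*

We reveal $Z$ one direction at a time, as in the Gaussian conditioning method of Bolthausen (2014). The signal strengths of the revealed pieces are unknown, but there are so few of them that they can be guessed.

Let $T=\lceil1/\delta_1\rceil$. A *guess* is a sequence $(a_1,c_1,\ldots,a_T,c_T)$ with entries in $p^{-10}\mathbb Z\cap[-1,1]$. There are polynomially many guesses. Put $c_0=\mu$. For a fixed guess, define

$$z_t=c_tx+\xi_t\quad(0\le t\le T),\qquad y_t=a_tg+\xi_t'\quad(1\le t\le T),$$

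with independent standard normal noise. Given $z_0,\ldots,z_t$, the coordinates of $x$ are independent, with means $m_t$ and inclusion probabilities $\pi_t$. Given $y_1,\ldots,y_t$,

$$g\sim N(\widehat g_t,\sigma_t^2I),\qquad\sigma_t^2=\Big(1+\sum_{i\le t}a_i^2\Big)^{-1},\qquad\widehat g_t=\sigma_t^2\sum_{i\le t}a_iy_i.$$

The vectors $x$ and $g$ are independent given all the $z_t$ and $y_t$.

Apply Gram–Schmidt to $m_0,\ldots,m_{T-1}$ to get orthonormal vectors $q_1,\ldots,q_T$, and to $y_1,\ldots,y_T$ to get $l_1,\ldots,l_T$. Use a fixed rule if a residual vanishes. Let $Q_t$ and $P_t$ project onto the orthogonal complements of $q_1,\ldots,q_t$ and $l_1,\ldots,l_t$. With a new standard normal matrix $W'$, set

$$z=z_0,\qquad Z=\sum_{t=1}^T\big(P_{t-1}y_tq_t^T+l_tz_t^TQ_t\big)+P_T(\tau gx^T+W')Q_T. \tag{11}$$

Run the algorithm on (11) to obtain $\widehat v$, and write $e=Q_Tm_T$.

**LEMMA 7.** *There is a constant $C_3$ such that, for a uniformly random guess and large $p$ in the subsequence, with probability at least $2p^{-C_3}$,*

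$$|\widehat v^Tx|\ge\epsilon\sqrt s,\qquad\|\pi_T\|^2\le K,\qquad\|e\|\le L^{3/2}. \tag{12}$$

*Proof.* Construct the processes for all guesses from the same $x$, $g$ and noise. For each fixed guess, w.o.p. and for all applicable $t$,

$$\|\pi_t\|^2\le K,\qquad\|m_t-m_{t-1}\|\le C(|c_t|\sqrt K+L),$$

$$|q_t^T(x-m_{t-1})|\le L,\qquad|l_t^T(g-\widehat g_t)|\le L,\qquad\|y_t\|\le2\sqrt n. \tag{13}$$

The first two bounds follow from Lemma 6 and Bernstein's inequality, since the coordinates are independent and bounded. The third is Hoeffding's inequality given $z_0,\ldots,z_{t-1}$. The last two are normal tail bounds. By a union bound, w.o.p. all five hold for all guesses at once.

Now define a random sequence recursively. Let $a_t$ be $\tau q_t^Tx$ and let $c_t$ be $\tau l_t^Tg$, each rounded toward zero to a multiple of $p^{-10}$. Each of these quantities depends only on earlier entries of the sequence.

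Put $r_t=\|Q_tm_t\|$. Then $r_0\le\sqrt K$, and $r_t\le\|m_t-m_{t-1}\|$ because $Q_tm_{t-1}=0$. Also $|q_t^Tm_{t-1}|\le r_{t-1}$ and $l_t^T\widehat g_t=\sigma_t^2a_tl_t^Ty_t$. On the event (13), it follows from (10) that

$$|a_t|\le\tau(r_{t-1}+L),\qquad|c_t|\le\tau(2\sqrt n|a_t|+L),\qquad r_t\le Cp^{-\delta_1}r_{t-1}+CL.$$

By induction, all $a_t$ and $c_t$ with $t\ge1$ are $o(1)$. So the sequence is a guess, and the use of (13) at each step is justified. Moreover, $\|e\|=r_T=O(L)$.

For this random guess, we claim that $(x,z,Z)$ is within $p^{-8}$ of the law (8) in total variation. Suppose that $y_t$ and $z_t$ were generated with the unrounded coefficients, keeping the same rules for choosing directions. For any matrix $H$,

$$P_{t-1}HQ_{t-1}=P_{t-1}Hq_tq_t^T+l_tl_t^THQ_t+P_tHQ_t.$$

The three terms are orthogonal projections of $H$. Condition on $x$, $g$ and the past, which fix $q_t$. For $H=\tau gx^T+W$, the first term then has the law of $P_{t-1}y_tq_t^T$, and is independent of $P_{t-1}HQ_t$. Given also $y_t$, which fixes $l_t$, the last two terms are independent, and the second has the law of $l_tz_t^TQ_t$. Backward induction on $t$ shows that (11) would have exactly the law (8). Rounding changes the means of $y_t$ and $z_t$ by at most $p^{-10}\|g\|$ and $p^{-10}\|x\|$. The chain rule bounds the Kullback–Leibler divergence by $Tp^{-19}$, and Pinsker's inequality proves the claim.

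Thus, with probability at least $p^{-2}/2$, some guess satisfies (12). Dividing by the number of guesses completes the proof. ∎

#### C.2. *Generating the remainder from a hypergraph.*

Unfolding a hypergraph, and spreading planted entries with matrices of small norm, are ideas of Brennan and Bresler (2020). We use several unfoldings at once, and draw the spreading matrix from the posterior of $x$.

Let $\epsilon_1=\min(\delta_1/10,\alpha/12)$ and $N=\lceil p^{\epsilon_1}\rceil$. Define the constants

$$i_0=\lceil b/(2\epsilon_1)\rceil+1,\qquad j_0=\lceil k_1/(2\epsilon_1)\rceil+2,\qquad J=j_0+\lceil1/\epsilon_1\rceil,$$

and put $\Lambda_0=N^{i_0}$ and $\Lambda=N^{j_0}$. For large $p$, (10) gives

$$nN\le\Lambda_0^2,\qquad KN^4\le\Lambda^2,\qquad\tau^2\Lambda_0\Lambda\le p^{-\delta_1/3},\qquad\Lambda\le s^{4/5}. \tag{14}$$

Take an instance from Section 2.2 with $h=i_0+J$. Reserve $J$ parts, and choose one *anchor* vertex from each. We will try all $N^J$ choices. From the other parts, form $i_0$ row groups and $J$ column groups, each containing $k'\ge cN/\log N$ parts.

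A row is a tuple with one vertex from each row group. For $j_0\le j\le J$, a column of level $j$ is a tuple with one vertex from each of the first $j$ column groups, followed by the last $J-j$ anchors. The entry in a given row and column is the indicator that their union is a hyperedge. Different entries use different vertex sets.

Tuples drawn from the same parts form a *cell*. There are $k'^{\,i_0}$ row cells of size $\Lambda_0$, and $k'^{\,j}$ column cells of size $N^j$ at level $j$. Under $H_1$, with all anchors in the clique, each cell contains exactly one tuple of clique vertices. Let $\chi_0$ and $\chi$ be the indicator vectors of these rows and columns. The entries where they meet equal one, and all other entries are independent fair bits.

Following Ma and Wu (2015), we convert bits to normal variables. Let $\phi$ be the standard normal density. Let $f_1$ be the $N(1/L,1)$ density, conditioned on the set where it is at most $3\phi/2$. Then $f_1\le2\phi$, and $f_1$ is within $e^{-cL^2}$ of $N(1/L,1)$ in total variation. By rejection sampling, replace each one by a draw from $f_1$ and each zero by a draw from $2\phi-f_1$. Fair bits become standard normal. Next, add and subtract one new standard normal matrix, and divide by $\sqrt2$. Up to total variation $o(1)$, this gives two matrices

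$$M_i=(\sqrt2L)^{-1}\chi_0\chi^T+G_i,\qquad i=1,2,$$

with $G_1,G_2$ independent and standard normal. Under $H_0$ the mean is zero.

A *trial* uses $M_1$ and new randomness, as follows.

(i) Draw a uniform guess. Draw $z_0,\ldots,z_T,y_1,\ldots,y_T$ from their marginal law for that guess. Stop unless the last two bounds in (12) hold.

(ii) Split the $n$ observations into blocks of size $\Lambda_0$, with one smaller block if needed. Assign each block its own row cell, which is possible by (14). Let $A_0$ have $n$ rows and one column for each row tuple. For a tuple in an assigned cell, the column is an independent standard normal vector on the corresponding block. All other entries are zero. Then $\|A_0\|\le3\sqrt{\Lambda_0}$ w.o.p.

(iii) For $0\le l<J-j_0$, let class $l$ contain the predictors with $N^{-l-1}<\pi_{T,j}\le N^{-l}$. Put the remaining predictors in class $J-j_0$. Since $\|\pi_T\|^2\le K$ and $N^{J-j_0}\ge p$, class $l$ has at most $KN^{2l+2}$ members in all cases. Split it into blocks of size $\Lambda N^l$, with one smaller block if needed. By (14), there are at most $\Lambda N^{l-2}+1$ blocks. So each can be assigned its own column cell of level $j_0+l$, leaving a spare cell at level $j_0$.

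Let $A$ have $p$ rows and one column for each column tuple. For a tuple in an assigned cell, the column is an independent posterior draw of $x-m_T$ on the corresponding block. Every column in the spare cell equals $e$. All other entries are zero.

We claim that $\|A\|\le L^2\sqrt\Lambda$ w.o.p. A block in class $l$ has $\Lambda N^l$ independent centered columns, each with covariance at most $N^{-l}I$. A posterior draw has at most $\Lambda$ nonzero entries on the block in expectation, so w.o.p. every column has squared norm at most $6\Lambda$. We use the matrix Chernoff bound (Tropp (2012)): if independent positive semidefinite $q\times q$ matrices have norms at most $B_0$, and their expected sum has norm at most $B_1$, then their sum has norm at least $t\ge3B_1$ with probability at most $q(3B_1/t)^{t/B_0}$. Apply it to the outer products of the columns, truncated at $B_0=6\Lambda$, with $B_1=\Lambda$ and $t=L^2\Lambda$. Each block then has norm at most $L\sqrt\Lambda$ w.o.p. The blocks use disjoint rows and columns, and the spare cell adds at most $L^{3/2}\sqrt\Lambda$. This proves the claim.

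(iv) Stop if either norm bound fails. Otherwise put $\widetilde M=L^{-1}M_1+\sqrt{1-L^{-2}}\,G'$, with a new standard normal $G'$. By (14), the linear map

$$\mathcal L(M)=\sqrt2L^2\tau\sigma_TA_0MA^T$$

is a contraction in the Frobenius norm. Add to $\mathcal L(\widetilde M)$ independent normal noise with covariance $I-\mathcal L\mathcal L^T$, and call the result $Z'$. Use $P_TZ'Q_T$ as the last term in (11), run the algorithm, and return

$$w=A^T\widehat v/(L^2\sqrt\Lambda),\qquad\text{so that }\|w\|\le1.$$

Assume $H_1$ and correct anchors, and condition on the clique. Define

$$x=m_T-e+A\chi,\qquad g=\widehat g_T+\sigma_TA_0\chi_0.$$

Exactly one independent draw is selected from each cell. So, given the variables drawn in (i), the pair $(x,g)$ has exactly its posterior law. Moreover,

$$Z'=\tau(g-\widehat g_T)(x-m_T+e)^T+W',$$

where $W'$ is standard normal given everything drawn in (i)–(iii). Since $P_T\widehat g_T=0$ and $Q_T(m_T-e)=0$, we have $P_TZ'Q_T=P_T(\tau gx^T+W')Q_T$.

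A completed trial therefore reproduces (11). Call it successful if (12) holds. By Lemma 7 and the two norm bounds, a trial is successful with probability at least $p^{-C_3}$. In a successful trial, (14) gives

$$|w^T\chi|\ge\frac{\epsilon\sqrt s-\sqrt K-L^{3/2}}{L^2\sqrt\Lambda}\ge s^{1/20}. \tag{15}$$

#### C.3. *Amplifying the success probability.*

All trials share $G_1$, so we must show that they can succeed for most values of $G_1$. For a different method of amplification in planted clique problems, see Hirahara and Shimizu (2024).

A trial depends on $G_1$ only through the noise $\widetilde G=L^{-1}G_1+\sqrt{1-L^{-2}}\,G'$ in $\widetilde M$. Let $f(\widetilde G)\in[0,1]$ be its conditional success probability, and let $\bar f=Ef\ge p^{-C_3}$. Gaussian hypercontractivity (Nelson (1973)) states that, for standard normal arrays with entrywise correlation $r$,

$$\|E\{f(\widetilde G)\mid G_1\}\|_2\le\|f(\widetilde G)\|_{1+r^2}.$$

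With $r=1/L$, this gives

$$E\big[E\{f(\widetilde G)\mid G_1\}^2\big]\le\bar f^{\,2/(1+r^2)}\le\bar f^{\,2}e^{2C_3/L}.$$

By Chebyshev's inequality, the success probability given $G_1$ is at least $\bar f/2$ with probability tending to one. Hence, with probability tending to one, at least one of $\lceil p^{C_3+1}\rceil$ conditionally independent trials is successful.

The test is now as follows. Given $N$, run these trials for every $p$ with $\lceil p^{\epsilon_1}\rceil=N$ and every choice of anchors. Reject $H_0$ if some returned vector satisfies $\|M_2w\|_\infty>L$. The total work is polynomial in $N$.

Each $w$ is independent of the corresponding $G_2$ and has norm at most one. So w.o.p. $\|G_2w\|_\infty\le L$ for all returned vectors, and the type I error tends to zero. Under $H_1$, for the correct anchors and a successful trial, (15) gives

$$\|M_2w\|_\infty\ge s^{1/20}/(\sqrt2L)-L>L.$$

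The type II error therefore tends to zero along an infinite sequence of values of $N$. This contradicts Conjecture HPC and proves Proposition 1. ∎
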